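\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\ell^*}

\title{Fair Max-Min Diversification in Near-Linear Time:\\
The Optimal Ratio Is $1/3$, for Any Number of Groups\\ and under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair Max-Min diversification we are given $n$ points of a metric space, divided into $m$ groups. We must select exactly $k_i$ points from group $i$, and $k$ points in total, so that the smallest distance between selected points is as large as possible. Moumoulidou, McGregor, and Meliou gave a $\frac1{3m-1}$-approximation whose running time is linear in $n$. The constant ratios published since then take time exponential in $m$ or in $k$. We give a randomized $\frac13$-approximation that meets every quota exactly and runs in time $O(k^3n\log n)+\poly(k,\log n)$ for any number of groups. No subquadratic algorithm does better: for every $m\ge2$, beating $\frac13$ requires $\Omega((n-k)^2)$ distance evaluations. We also give a deterministic $\frac17$-approximation with running time $O(kn)+\poly(k)$. Finally, we show that the ratio $\frac13$ can be reached in time $n\cdot\poly(k,\log n)$ when the selected set must be a basis of an arbitrary matroid.
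\end{abstract}

\section{Introduction}\label{sec:intro}

A small sample often has to stand in for a large dataset, for example on a page of search results or in a batch of records sent out for labeling. Such a sample should be \emph{diverse}, so that no two of its items are near-duplicates. It should also be \emph{fair}, so that each group in the data receives the number of places allotted to it. The dataset is usually far larger than the sample, so a selection method that compares all pairs of items is of limited use.

\smallskip\noindent\textbf{Our focus.}
We study the fair Max-Min diversification problem of Moumoulidou, McGregor, and Meliou~\cite{MMM}. The input consists of $n$ points in $m$ disjoint groups and quotas $k_1,\dots,k_m$ that sum to $k$. The task is to meet all quotas while maximizing the smallest pairwise distance. The main theorem of~\cite{MMM} for general $m$ is a $\frac1{3m-1}$-approximation in time $O(kn+k^2m^2\log(km))$. We ask for the best ratio that can be reached, with exact quotas, in time nearly linear in $n$ and polynomial in $k$ and $m$. We show that the answer is $\frac13$.

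\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
& \textbf{Ratio} & \textbf{Running time}\\
\midrule
Moumoulidou et al.~\cite{MMM} & $1/(3m-1)$ & $O(kn+k^2m^2\log(km))$\\
Moumoulidou et al.~\cite{MMM} & $1/5$ & $O(kn+k^2(em)^k)$\\
Addanki et al.~\cite{AMMM} & $1/((m+1)(1+\epsilon))$ & $O(nkm^3\epsilon^{-1}\log n)$\\
Adriaens and Tatti~\cite{AT}, $k\le m$ & $\Omega(\sqrt{\log m}/m)$ & polynomial\\
Mahabadi et al.~\cite{MNS} & $1/6$ & $2^{O(m2^m)}\poly(n)$\\
Mestre et al.~\cite{MTW} & $1/4$ & $2^{O(k)}\poly(n)$\\
Ansari et al.~\cite{Ansari} & $1/4$ & polynomial for constant $m$\\
Ansari et al.~\cite{Ansari}, $m=2$ & $1/2$ & polynomial\\
\midrule
Theorem~\ref{thm:main} (randomized) & $1/3$ & $O(k^3n\log n)+\poly(k,\log n)$\\
Theorem~\ref{thm:seven} (deterministic) & $1/7$ & $O(kn)+\poly(k)$\\
Theorem~\ref{thm:matroid} (any matroid) & $1/3$ & $n\cdot\poly(k,\log n)$\\
Theorem~\ref{thm:lower} (lower bound) & above $1/3$ & $\Omega((n-k)^2)$\\
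\bottomrule
\end{tabular}
\caption{Guarantees with exact quotas in general metric spaces.}\label{tab:prior}
\end{table}

\subsection*{Contrast with prior work and related problems}

Table~\ref{tab:prior} summarizes the comparison.

\smallskip\noindent\textbf{Ratios that depend on the number of groups.}
With one group, farthest-first traversal gives ratio $\frac12$, and no polynomial-time algorithm does better unless P${}={}$NP~\cite{RRT}. With $m$ groups, the polynomial-time algorithms of~\cite{MMM,AMMM,AT} form well-separated clusters and assign them to groups by a flow computation. Their ratios decay almost linearly in $m$.

\smallskip\noindent\textbf{Constant ratios.}
Three recent papers remove $m$ from the ratio. Mahabadi, Narayanan, and Sivashankar~\cite{MNS} and Ansari et al.~\cite{Ansari} search exhaustively for exchanges whose size is bounded by a function of $m$. The work closest to ours is that of Mestre, Trinh, and Wirth~\cite{MTW}. They round a linear program with one constraint per ball, using the exponential-time augmentation behind Haxell's theorem~\cite{Haxell}. They also show that this program cannot give a ratio above $\frac14$. We constrain unions of two nearby balls, and we round by a different method. Our main algorithm solves linear programs only on small samples of the data.

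\smallskip\noindent\textbf{Independent transversals.}
A fair set with no close pair is an independent transversal, with multiplicities, of the graph that joins close points. The \emph{existence} of the set produced by our rounding step follows from the methods of Haxell~\cite{Haxell} and, for matroids, from those of Aharoni and Berger~\cite{AB} and Meshulam~\cite{Meshulam}. The algorithmic versions in~\cite{Annamalai,GH,GHH} need a constant factor of slack or a bounded local parameter, such as the degree. Neither is available here, so we give a direct algorithmic proof.

\smallskip\noindent\textbf{Outline of contributions.}
\begin{itemize}
\item We show that any ratio above $\frac13$ requires quadratically many distance evaluations, for every $m\ge2$ and all positive quotas (Section~\ref{sec:def}).
\item We give a short iterative procedure that turns a suitably spread fractional selection into an exactly fair set (Section~\ref{sec:round}).
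\item We combine it with a reweighting scheme to obtain our main result, a $\frac13$-approximation in near-linear time (Section~\ref{sec:fast}). Its leading term exceeds that of~\cite{MMM} by a factor of $k^2\log n$.
\item We obtain ratio $\frac17$ deterministically with the same leading term $O(kn)$ as~\cite{MMM} (Section~\ref{sec:seven}).
\item We extend the ratio $\frac13$ to all matroids, to lower and upper quotas, and to a constant number of overlapping groups (Section~\ref{sec:general}).
\end{itemize}

\section{Fair Max-Min Diversification: Background and Limits}

\subsection{Fair Max-Min Diversification}\label{sec:def}

\noindent\textbf{Problem definition.}
The universe $\cU$ has $n$ points, carries a pseudometric $d$, and is the disjoint union of groups $\cU_1,\dots,\cU_m$. A set $\cS\subseteq\cU$ is \emph{fair} if $|\cS\cap\cU_i|=k_i$ for all $i$. Its \emph{diversity} $\diver(\cS)$ is the minimum of $d(u,v)$ over distinct $u,v\in\cS$. We fix a fair set $O$ of maximum diversity and write $\opt=\diver(O)$.

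We assume that $1\le k_i\le|\cU_i|$ and $k\ge2$, so $m\le k\le n$. Evaluating a distance and comparing two distances take constant time. Randomized algorithms may sample from explicitly given finite distributions. For a vector $x$ and a set $A$ we write $x(A)=\sum_{v\in A}x_v$. Vectors indexed by a subset of $\cU$ are extended by zeros.

\smallskip\noindent\textbf{A limit for subquadratic algorithms.}
The following bound uses the standard device of hiding one distant pair; see Indyk~\cite{Indyk} for lower bounds of this kind.

\begin{theorem}[\textsc{Query Bound}]\label{thm:lower}
Fix $m\ge2$, positive quotas $k_1,\dots,k_m$, and $n\ge k$. Suppose that a randomized algorithm evaluates at most $q$ distances and, on every instance with these parameters, returns a fair set of diversity greater than $\opt/3$ with probability at least $\frac12$. Then
\[
q\ \ge\ \tfrac12\left\lfloor (n-k+2)^2/4\right\rfloor-1 .
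\]
This holds even if all distances between distinct points lie in $\{1,2,3\}$.
\end{theorem}

\begin{proof}
Create $k-2$ padding points: $k_1-1$ in group 1, $k_2-1$ in group 2, and $k_i$ in each other group $i$. Each is at distance 3 from every other point. Split the remaining $n-k+2$ points as evenly as possible into $A\subseteq\cU_1$ and $B\subseteq\cU_2$. Distances inside $A$ and inside $B$ are 2. Distances between $A$ and $B$ are 1, except for one uniformly random pair $(a,b)$, which is at distance 3.

The triangle inequality could fail only for side lengths $1,1,3$. However, two points at distance 1 from a common point lie both in $A$ or both in $B$, so they are at distance 2. Hence $d$ is a metric, with or without the exceptional pair.

The padding together with $a$ and $b$ is fair, so $\opt=3$. Every fair set meets both $A$ and $B$. Its diversity therefore exceeds 1 only if it meets them in exactly $\{a\}$ and $\{b\}$.

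Fix the algorithm's random choices and run it on the metric with no exceptional pair. This run queries at most $q$ pairs, and its output is successful for at most one choice of $(a,b)$. If $(a,b)$ is not among the queried pairs, the run on the true instance is identical. So the success probability is at most $(q+1)/(|A||B|)$, and $|A||B|=\lfloor(n-k+2)^2/4\rfloor$.
\end{proof}

\subsection{Fairness as a Matroid Constraint}\label{sec:matroid}

As noted in~\cite{MMM}, the fair sets are the bases of a partition matroid. Most of our analysis applies to any matroid $\cM$ on $\cU$ of rank $k$, so we use that language. Let $r$ be the rank function. For $W\subseteq\cU$, let $P(W)\subseteq\mathbb R^W$ be the convex hull of the indicator vectors of the bases of $\cM$ contained in $W$. We use three standard facts~\cite{Schrijver,GLS}.

\begin{itemize}
\item[(F1)] If $W$ contains a basis, then
\[
P(W)=\{y\ge0:\ y(W)=k,\ \ y(A)\le r(A)\text{ for all }A\subseteq W\}.
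\]
\item[(F2)] Scan the points in order of decreasing value, and keep a point exactly when it is not spanned by the points before it. The result is a basis of maximum total value.
\item[(F3)] Consider a polytope defined by $y\in P(W)$ and explicitly listed rational inequalities, possibly with additional variables. Given an independence oracle, one can decide in deterministic polynomial time whether it is empty and, if it is not, find a vertex that minimizes a given linear function.
\end{itemize}
For group quotas, $P(W)$ is given by $0\le y\le1$ and $y(W\cap\cU_i)=k_i$, so (F3) is ordinary linear programming. We also need the usual uncrossing lemma.

\begin{lemma}\label{lem:tight}
Let $y\in P(W)$ be positive on all of $W$, and call $A\subseteq W$ \emph{tight} if $y(A)=r(A)$. The indicator vectors of the tight sets span a space of dimension at most $k$.
\end{lemma}

\begin{proof}
By submodularity of $r$, tight sets are closed under union and intersection. Take a maximal chain $\emptyset=A_0\subsetneq\dots\subsetneq A_c=W$ of tight sets. The integers $y(A_i)$ increase strictly from $0$ to $k$, so $c\le k$. If $A$ is tight, then so is $A_{i-1}\cup(A\cap A_i)$, and by maximality this set equals $A_{i-1}$ or $A_i$. Thus every tight set is a union of some of the $c$ sets $A_i\setminus A_{i-1}$.
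\end{proof}

\section{Approximating Diversity}

For $\delta\ge0$, let $G_\delta$ be the graph on $\cU$ that joins distinct points at distance at most $\delta$. A set is \emph{stable} in a graph if it contains no edge. So $\cS$ is stable in $G_\delta$ exactly when $\diver(\cS)>\delta$. The \emph{zone} of an edge $uv$ of $G_\delta$ is
\[
Z_\delta(u,v)=\{p\in\cU:\ d(p,u)\le\delta\ \text{ or }\ d(p,v)\le\delta\}.
\]
It is the union of the neighborhoods of $u$ and $v$ in $G_\delta$.

\begin{lemma}\label{lem:zone}
If $\delta<\opt/3$, then every zone of $G_\delta$ contains at most one point of $O$.
\end{lemma}

\begin{proof}
Any two points of $Z_\delta(u,v)$ are at distance at most $\delta+d(u,v)+\delta\le3\delta<\opt$.
\end{proof}

Section~\ref{sec:round} shows that a fractional basis with mass at most about 1 in every zone can be rounded to a stable basis. Section~\ref{sec:fast} finds such fractional bases while reading few distances.

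\subsection{Fair-and-Diverse Selection: Rounding a Fractional Solution}\label{sec:round}

\noindent\textbf{Basic algorithm.}
The input is a graph $G$, a rational vector $x\in P(\cU)$, and a rational number $\beta$ with $1\le\beta<k/(k-1)$. Let $W_0=\supp(x)$. In this subsection $N(v)$ is the set of neighbors of $v$ in $W_0$, and $N[v]=N(v)\cup\{v\}$. We require that
\begin{equation}\label{eq:spread}
x\bigl(N(u)\cup N(v)\bigr)\le\beta\qquad\text{for every edge $uv$ with $u,v\in W_0$.}
\end{equation}
For $v\in W_0$ define the linear function
\[
L_v(y)=y(N(v))+\bigl(\beta-x(N(v))\bigr)\,\frac{y_v}{x_v}.
\]
Its coefficients are nonnegative, they are fixed for the whole run, and $L_v(x)=\beta$.

\smallskip\noindent\textbf{Algorithm and intuition.}
\textsc{Release} (Algorithm~\ref{alg:release}) follows the iterative relaxation method~\cite{BF,LRS}. It keeps a set $W$ of surviving points and a stable set $F\subseteq W$ of \emph{released} points. Each surviving point that has not been released contributes one constraint to the program
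\[
\mathrm{LP}(W,F):\qquad \text{minimize }\lambda\quad\text{subject to}\quad y\in P(W),\quad \lambda\le2,\quad L_v(y)\le\lambda\ \text{ for all }v\in W\setminus F .
\]
The bound $\lambda\le2$ only serves to make the feasible region a polytope.

Condition~\eqref{eq:spread} has one inequality per edge, whereas the program has at most one per point. Counting tight constraints then shows that a vertex of the program with full support has at most $k-1$ released points. The functions $L_v$ ensure that the closed neighborhood of each released point has mass at most $\beta$. The total mass is $k$, so some point lies outside all these neighborhoods, and it can be released next.

\begin{algorithm}[t]
\caption{\textsc{Release}: Rounding to a Stable Basis}\label{alg:release}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $G$, $x$, $\beta$ satisfying~\eqref{eq:spread}
\Statex \textbf{Output:} a basis contained in $\supp(x)$ that is stable in $G$
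\State $W\gets\supp(x)$, $F\gets\emptyset$
\While{$W\ne F$}
  \State $(y,\lambda)\gets$ an optimal vertex of $\mathrm{LP}(W,F)$
  \If{$y_v=0$ for some $v\in W$}
     \State $W\gets W\setminus\{v\}$, $F\gets F\setminus\{v\}$
  \Else
     \State add to $F$ a point of $W\setminus F$ that has no neighbor in $F$\label{ln:release}
  \EndIf
\EndWhile
\State \Return any basis contained in $W$
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Analysis of basic algorithm.}
We first show that the mass around a point is controlled by the constraints of its neighbors, even after its own constraint has been dropped.

\begin{lemma}\label{lem:max}
Let $y\ge0$ be a vector on $W_0$, and let $u\in W_0$ have a neighbor in $\supp(y)$. Then some $v\in N(u)\cap\supp(y)$ satisfies $y(N[u])\le L_v(y)$.
\end{lemma}

\begin{proof}
Choose $v\in N(u)$ to maximize $y_v/x_v$. This ratio is positive, so $v\in\supp(y)$. Let $D=N(u)\setminus N(v)$. By~\eqref{eq:spread}, $x(D)\le\beta-x(N(v))$. By the choice of $v$, $y(D)\le(y_v/x_v)\,x(D)$. Since $u\in N(v)$, we have $N[u]\subseteq N(v)\cup D$. Therefore
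\[
y(N[u])\le y(N(v))+y(D)\le y(N(v))+\bigl(\beta-x(N(v))\bigr)\frac{y_v}{x_v}=L_v(y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:round}
Suppose that~\eqref{eq:spread} holds with $1\le\beta<k/(k-1)$. Then \textsc{Release} returns a basis that is contained in $W_0$ and stable in $G$. Its running time is polynomial in $|W_0|$ and in the encoding lengths of $\beta$ and the nonzero entries of $x$.
\end{theorem}

\begin{proof}
We maintain two invariants:
\begin{itemize}
\item[(i)] $F$ is a stable subset of $W$;
\item[(ii)] some $y\in P(W)$ satisfies $L_v(y)\le\beta$ for all $v\in W\setminus F$.
\end{itemize}
They hold initially, with $y=x$.

Consider an iteration. Since $W\setminus F\neq\emptyset$, the constraints force $\lambda\ge0$, so the feasible region is a polytope. By (ii), the computed vertex has $\lambda\le\beta<2$. Its vector $y$ remains a witness for (ii) after a zero coordinate is deleted or a constraint is dropped. Both branches preserve (i).

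We must show that the point required in line~\ref{ln:release} exists. In that branch $y$ is positive on all of $W$. The vertex $(y,\lambda)$ is determined by $|W|+1$ linearly independent tight constraints. Neither $\lambda\le2$ nor any nonnegativity constraint is tight. By (F1) and Lemma~\ref{lem:tight}, the other constraints of $P(W)$ contribute at most $k$. The constraints $L_v(y)\le\lambda$ contribute at most $|W|-|F|$. Hence $|W|+1\le k+|W|-|F|$, that is,
\[
|F|\le k-1 .
\]

Next we claim that $y(N[u])\le\beta$ for every $u\in F$. If $u$ has no neighbor in $W$, then $y(N[u])=y_u\le1\le\beta$. Otherwise, Lemma~\ref{lem:max} gives a neighbor $v\in W$ with $y(N[u])\le L_v(y)$. Since $F$ is stable, $v\notin F$, so $L_v(y)\le\lambda\le\beta$. It follows that
\[
y\Bigl(\,\bigcup_{u\in F}N[u]\Bigr)\le(k-1)\beta<k=y(W).
\]
So some point of $W$ is neither in $F$ nor adjacent to $F$, as required.

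Each point is released at most once and deleted at most once, so there are at most $2|W_0|$ iterations. Each takes polynomial time by (F3). At the end, $W=F$ is stable by (i) and contains a basis by (ii).
\end{proof}

The strict bound on $\beta$ is needed. The graph of Szab\'o and Tardos~\cite{ST} used in~\cite[Lemma 8]{MTW} satisfies~\eqref{eq:spread} with $k=4$ and $\beta=4/3$, and it has no stable basis.

If we are willing to read all distances, Theorem~\ref{thm:round} already gives ratio $\frac13$.

\begin{corollary}\label{cor:det}
For any matroid, a basis of diversity at least $\opt/3$ can be found in deterministic polynomial time.
\end{corollary}

\begin{proof}
Start with any basis $\cS$, and let $\delta=\diver(\cS)$. Use (F3) to look for $x\in P(\cU)$ with $x(Z)\le1$ for all zones $Z$ of $G_\delta$. If there is one, replace $\cS$ by the output of \textsc{Release}$(G_\delta,x,1)$ and repeat. Each repetition increases $\delta$ to a larger pairwise distance, so there are at most $n^2$ of them. If there is no such $x$, then $O$ has two points in some zone, and Lemma~\ref{lem:zone} gives $\delta\ge\opt/3$.
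\end{proof}

\subsection{Fair-and-Diverse Selection: Ratio $1/3$ in Near-Linear Time}\label{sec:fast}

We cannot afford to construct $G_\delta$. Two features of Theorem~\ref{thm:round} let us avoid doing so. It only concerns edges inside the support of $x$, and it tolerates zones of mass $1+1/k$, because $1+1/k<k/(k-1)$.

\smallskip\noindent\textbf{Weighted random bases.}
Let $w$ assign a positive weight to each point. Draw independent exponential random variables $X_v$ of mean 1, and say that $v$ \emph{arrives} at time $X_v/w_v$. Scan the points in order of arrival, keeping those not spanned by earlier points. Call the resulting basis $B(w)$, and let
\[
x^w_v=\Pr[v\in B(w)].
\]
For group quotas, $B(w)$ is obtained by drawing $k_i$ points from each $\cU_i$ one at a time, without replacement, with probabilities proportional to the weights.

\smallskip\noindent\textbf{Algorithm and intuition.}
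\textsc{Fair-Reweight} (Algorithm~\ref{alg:main}) keeps the best basis $\cS$ found so far, together with its diversity $\delta$. In each round it averages $s$ random bases into a vector $\hat x$ of small support $W$. Call an edge $uv$ of $G_\delta$ \emph{overloaded} if $u,v\in W$ and $\hat x(Z_\delta(u,v))>1+1/k$.

If no edge is overloaded, \textsc{Release} finds a better basis. Otherwise, one scan of the data lowers the weight of every point in the zone of an overloaded edge. As long as $\delta<\opt/3$, this zone contains at most one point of $O$, while a random basis has more than one point in it on average. Each update therefore favors $O$, and we show that this can happen only a limited number of times. No guess of $\opt$ is needed. The parameters are
\[
\epsilon=\frac1{4k},\qquad R=\bigl\lfloor k(4k+1)^2\ln n\bigr\rfloor+1,\qquad s=\bigl\lceil 2k^4\ln(Rn^5)\bigr\rceil .
\]
The analysis remains valid if $n$ is replaced by any upper bound on $|\cU|$.

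\begin{algorithm}[t]
\caption{\textsc{Fair-Reweight}: Diversification in Near-Linear Time}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\cU$, $d$, and the quotas (or a matroid of rank $k$)
\Statex \textbf{Output:} a fair set (a basis)
\State $\cS\gets$ any basis, $\delta\gets\diver(\cS)$, and $w_v\gets1$ for all $v\in\cU$
\For{$R$ rounds}
  \State draw $s$ independent copies $B_1,\dots,B_s$ of $B(w)$
  \State $\hat x\gets\frac1s\sum_{j}\mathbf 1_{B_j}$, $W\gets\supp(\hat x)$
  \While{no edge of $G_\delta[W]$ is overloaded}
     \State $\cS\gets$ \textsc{Release}$(G_\delta[W],\hat x,1+1/k)$, $\delta\gets\diver(\cS)$
  \EndWhile
  \State choose an overloaded edge $uv$
  \State divide $w_p$ by $1+\epsilon$ for every $p\in Z_\delta(u,v)$\label{ln:update}
\EndFor
\State \Return $\cS$
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Running-time analysis.}
We have $R=O(k^3\log n)$ and $|W|\le ks=O(k^5\log n)$. By Theorem~\ref{thm:round}, each pass through the inner loop strictly increases $\delta$, to a distance between two points of $W$. So the loop ends after at most $|W|^2$ passes, and an overloaded edge then exists. The entries of $\hat x$ are multiples of $1/s$. The whole inner loop therefore takes $\poly(k,\log n)$ time.

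We store each weight as an integer $h\in\{0,\dots,R\}$ that stands for $(1+\epsilon)^{-h}$. Line~\ref{ln:update} then evaluates at most $2n$ distances and takes $O(n)$ time.

To sample under group quotas, we sort the points into buckets by group and by $h$. This is done once per round, in time $O(n+mR)$. To draw a point from a group, we choose one of its buckets with probability proportional to the total weight of its undrawn points. We then choose a uniformly random undrawn point of that bucket. Each of the $ks$ draws takes $\poly(k,\log n)$ time.

Thus a round takes $O(n)+\poly(k,\log n)$ time, and the total is $O(k^3n\log n)+\poly(k,\log n)$.

\smallskip\noindent\textbf{Approximation-factor analysis.}
We measure progress by
\[
\Phi(w)=\E\Bigl[\max_{B\text{ a basis}}\ \sum_{v\in B}\ln\frac{w_v}{X_v}\Bigr].
\]
By (F2), the maximum is attained at $B(w)$.

\begin{lemma}\label{lem:drop}
Let $Z\subseteq\cU$, and obtain $w'$ from $w$ by dividing the weights in $Z$ by $1+\epsilon$. Then
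\[
\Phi(w')\le\Phi(w)-\ln(1+\epsilon)\,\frac{x^w(Z)}{1+\epsilon}.
\]
\end{lemma}

\begin{proof}
Use the same variables $X_v$ for both weight vectors. The value of $B(w')$ under $w$ exceeds its value under $w'$ by $\ln(1+\epsilon)\,|B(w')\cap Z|$. Taking expectations gives
\[
\Phi(w)\ge\Phi(w')+\ln(1+\epsilon)\,x^{w'}(Z).
\]
It remains to show that $x^{w'}_v\ge x^w_v/(1+\epsilon)$ for every $v\in Z$.

Condition on $X_u$ for all $u\ne v$. Let $\tau\in[0,\infty]$ be the first time at which the other points that have arrived under $w$ span $v$. Define $\tau'$ in the same way for $w'$. No point arrives earlier under $w'$ than under $w$, so $\tau'\ge\tau$. Up to ties, which have probability zero, $v$ is kept exactly when it arrives before it is spanned. The conditional probability that $v\in B(w')$ is therefore
\[
1-e^{-w_v\tau'/(1+\epsilon)}\ \ge\ 1-e^{-w_v\tau/(1+\epsilon)}\ \ge\ \frac{1-e^{-w_v\tau}}{1+\epsilon}.
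\]
The last step holds because $z\mapsto1-e^{-z}$ is concave and vanishes at $0$. The final numerator is the conditional probability that $v\in B(w)$. Averaging over the conditioning completes the proof.
\end{proof}

Next we show that a zone overloaded by the sample is also overloaded in expectation.

\begin{lemma}\label{lem:sample}
With probability at least $1-1/n$, in every round the zone $Z$ used in line~\ref{ln:update} satisfies $x^w(Z)\ge1+2\epsilon$, where $w$ is the weight vector at the start of that round.
\end{lemma}

\begin{proof}
The threshold $\delta$ is always a distance between two points. So $Z$ belongs to a fixed family of at most $n^4$ sets.

Condition on the history before a round, and fix a set $Z$ in this family. The variables $|B_j\cap Z|$ are independent, lie in $[0,k]$, and have mean $x^w(Z)$. Hoeffding's inequality~\cite{Hoeffding} gives
\[
\Pr\bigl[\hat x(Z)\ge x^w(Z)+2\epsilon\bigr]\le\exp\Bigl(-\frac{2s(2\epsilon)^2}{k^2}\Bigr)=\exp\Bigl(-\frac{s}{2k^4}\Bigr)\le\frac1{Rn^5}.
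\]
By a union bound over the family and over the rounds, with probability at least $1-1/n$ none of these events occurs. The chosen zone has $\hat x(Z)>1+4\epsilon$, and hence $x^w(Z)>1+2\epsilon$.
\end{proof}

\noindent\textbf{Final diversification result.}

\begin{theorem}\label{thm:main}
For any number of groups, \textsc{Fair-Reweight} returns a fair set in time
\[
O(k^3n\log n)+\poly(k,\log n).
\]
With probability at least $1-1/n$, its diversity is at least $\opt/3$.
\end{theorem}

\begin{proof}
The set $\cS$ is a basis at all times, and the running time was bounded above. Let $c=\E[-\ln X_v]$, a finite constant, and define
\[
\Psi(w)=\Phi(w)-\sum_{v\in O}\ln w_v-kc .
\]
Taking $B=O$ in the definition of $\Phi$ shows that $\Psi(w)\ge0$ for all $w$. Initially all weights are 1. The variable $\min_vX_v$ is exponential with mean $1/n$, so at that point
\[
\Phi(w)\le k\,\E\bigl[-\ln\min_vX_v\bigr]=k(\ln n+c),
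\qquad\text{and hence}\qquad\Psi(w)\le k\ln n .
\]

Assume that the event of Lemma~\ref{lem:sample} holds, and suppose that the output has diversity less than $\opt/3$. Since $\delta$ never decreases, $\delta<\opt/3$ in every round. By Lemma~\ref{lem:zone}, each update lowers $\sum_{v\in O}\ln w_v$ by at most $\ln(1+\epsilon)$. By Lemma~\ref{lem:drop}, it lowers $\Phi$ by at least $\ln(1+\epsilon)\,(1+2\epsilon)/(1+\epsilon)$. So each round lowers $\Psi$ by at least
\[
\ln(1+\epsilon)\,\frac{\epsilon}{1+\epsilon}\ \ge\ \Bigl(\frac{\epsilon}{1+\epsilon}\Bigr)^2=\frac1{(4k+1)^2}.
\]
After $R>k(4k+1)^2\ln n$ rounds, $\Psi$ is negative, which is a contradiction.
\end{proof}

For $m\ge2$ and $k=n^{o(1)}$, Theorems~\ref{thm:lower} and~\ref{thm:main} give a sharp threshold. Ratio $\frac13$ is reached in time $n^{1+o(1)}$, and any better ratio needs time $\Omega(n^2)$.

\smallskip\noindent\textbf{Connections to prior art.}
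Alternating between a small weighted sample and a reweighting pass goes back to Clarkson~\cite{Clarkson}. The random basis $B(w)$ and the potential $\Phi$ are a form of the perturbed-leader method of Kalai and Vempala~\cite{KV}. Multiplicative weights were applied to fair diversification by Kurkure et al.~\cite{Kurkure}, for Euclidean data and approximate quotas.

\subsection{Fair-and-Diverse Selection: Deterministic Linear Time}\label{sec:seven}

A constant ratio is also possible with $O(kn)$ work on the full dataset. We use the preprocessing of~\cite{MMM}, and its idea of treating separately the groups that contain many well-separated points.

\smallskip\noindent\textbf{Algorithm and intuition.}
In each group $\cU_i$, select a set $Y_i$ of $\min(k,|\cU_i|)$ points by farthest-first traversal~\cite{Gonzalez}. That is, start anywhere and repeatedly add the unselected point farthest from those already selected. Put $\rho_i=\diver(Y_i)$ if $|Y_i|=k$, and $\rho_i=0$ otherwise. Order the groups so that $\rho_1\le\dots\le\rho_m$. For each $j\in\{0,\dots,m\}$, build a fair set in two steps.
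\begin{enumerate}
\item Apply Corollary~\ref{cor:det} to $Y_1\cup\dots\cup Y_j$ with quotas $k_1,\dots,k_j$. If these quotas sum to at most 1, meet them arbitrarily.
\item For each $i>j$, repeat $k_i$ times: add the unselected point of $Y_i$ that is farthest from the current set.
\end{enumerate}
Return the most diverse of these $m+1$ sets.

\begin{theorem}\label{thm:seven}
For any number of groups, this algorithm returns a fair set of diversity at least $\opt/7$ in time $O(kn)+\poly(k)$.
\end{theorem}

\begin{proof}
The traversals take $O(kn)$ time. Everything else involves at most $km\le k^2$ points.

Every point of $\cU_i$ is within distance $\rho_i$ of $Y_i$. If $|Y_i|<k$, this holds because $Y_i=\cU_i$. Otherwise, the insertion distances of the traversal do not increase, so the last one equals $\rho_i$, and no remaining point is farther away than that.

Assume $\opt>0$, and consider the set built when $j$ is the number of groups with $\rho_i<2\opt/7$. For $i\le j$, move each point of $O\cap\cU_i$ to its nearest point in $Y_i$. The moved points are pairwise more than $\opt-4\opt/7=3\opt/7$ apart. In particular they are distinct, so they meet the quotas $k_1,\dots,k_j$. Hence the points chosen in Step 1 are pairwise at least $\opt/7$ apart.

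For $i>j$, the set $Y_i$ has $k$ points that are pairwise at least $2\opt/7$ apart. Each selected point is at distance less than $\opt/7$ from at most one of them. Before each addition in Step 2, fewer than $k$ points have been selected. So some point of $Y_i$ is at distance at least $\opt/7$ from all selected points, and the same then holds for the point that is added.
\end{proof}

\section{Generalizing to Matroids and Overlapping Groups}\label{sec:general}

\subsection{Fair-and-Diverse Selection: Arbitrary Matroids}

Now let $\cM$ be any matroid of rank $k\ge2$, given by an independence oracle, and let $\opt$ be the largest diversity of a basis.

\begin{theorem}\label{thm:matroid}
\textsc{Fair-Reweight} returns a basis of $\cM$ whose diversity is at least $\opt/3$ with probability at least $1-1/n$. It uses $n\cdot\poly(k,\log n)$ time and oracle calls, and it evaluates $O(k^3n\log n)+\poly(k,\log n)$ distances.
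\end{theorem}

\begin{proof}
Sections~\ref{sec:round} and~\ref{sec:fast} used the group structure only to sample $B(w)$ quickly. In general, the arrival order can be generated by $n$ weighted draws without replacement, using buckets indexed by $h$ alone. Then $B(w)$ is found with $n$ oracle calls. The algorithm samples $Rs=\poly(k,\log n)$ bases, and sampling evaluates no distances.
\end{proof}

\noindent\textbf{Lower and upper quotas.}
Wang et al.~\cite{Wang} require $|\cS|=k$ and $a_i\le|\cS\cap\cU_i|\le b_i$ for all $i$. They obtain ratio $(1-\epsilon)/5$ in time exponential in $k$. If a feasible set exists, the feasible sets are the bases of a matroid~\cite{ElHalabi}. Its independent sets are the sets $I$ with $|I\cap\cU_i|\le b_i$ for all $i$ and $\sum_i\max(a_i,|I\cap\cU_i|)\le k$. Theorem~\ref{thm:matroid} therefore gives ratio $\frac13$ for this problem in time $n\cdot\poly(k,\log n)$.

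\subsection{Fair-and-Diverse Selection: Overlapping Groups}

In the overlapping model of~\cite{MMM}, a point may belong to several groups, and a set is feasible if $|\cS\cap\cU_i|\ge k_i$ for all $i$. We assume that no single point forms a feasible set. The ratio in~\cite{MMM} is $1/\bigl(3\binom m{\lfloor m/2\rfloor}-1\bigr)$. Mahabadi et al.~\cite{MNS} improve it to $\frac16$ in time $f(m)\poly(n)$. The guessing step of~\cite{MMM} lets us apply our main theorem.

\begin{corollary}
For a constant number of overlapping groups, there is an algorithm with running time $n\cdot\poly(k,\log n)$ that returns a feasible set which is a $\frac13$-approximation with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
Some optimal solution has at most $k=\sum_ik_i$ points, since we can keep $k_i$ of its points for each group $i$ and discard the rest. Partition $\cU$ into at most $2^m$ classes according to the set of groups containing each point. Enumerate the at most $(k+1)^{2^m}$ vectors of class counts with total at most $k$. For each vector that respects the class sizes and satisfies the requirements, apply Theorem~\ref{thm:main} to the classes with positive counts. Return the best output. Every output is feasible, and one of the vectors is that of an optimal solution.
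\end{proof}

\section{Related Work}

Better ratios are known when the quotas may be missed. Addanki et al.~\cite{AMMM} reach $\frac12$ with quotas met in expectation. Mestre et al.~\cite{MTW} reach $\frac12$ while meeting a $1-\epsilon$ fraction of each quota, provided that all quotas are at least $4\epsilon^{-2}\ln(2m)$. The near-linear algorithms of Kurkure et al.~\cite{Kurkure} also relax the quotas, and they rely on Euclidean data structures. Our algorithms meet the quotas exactly and use only the triangle inequality.

Haxell's augmentation argument entered approximation algorithms through the Santa Claus problem~\cite{AFS}, and the algorithms of~\cite{Annamalai,GH,MTW} keep its alternating trees. \textsc{Release} is closer to the rounding of Beck and Fiala~\cite{BF} and to iterative relaxation for degree-bounded matroid bases~\cite{LRS}. Those methods drop constraints at the price of an additive violation. Here the dropped constraints belong to a stable set, and Lemma~\ref{lem:max} shows that the remaining ones suffice. The same union of two adjacent neighborhoods appears in the Laplacian eigenvalue bound of Rojo, Soto, and Rojo~\cite{RSR}.

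\section{Summary and Future Directions}

For fair Max-Min diversification with two or more groups, the best ratio achievable in near-linear time is exactly $\frac13$. The same ratio is achievable under any matroid constraint. Several questions remain.

\smallskip\noindent\textbf{Improved bounds.}
Theorem~\ref{thm:lower} does not restrict algorithms that read all distances. Ratio $\frac12$ is achievable in polynomial time for two groups~\cite{Ansari}. We do not settle whether a ratio above $\frac13$ is achievable in polynomial time when $m$ is part of the input.

\smallskip\noindent\textbf{Faster algorithms.}
The additive terms in our running times are polynomials of high degree, which we have not tried to reduce. It would also be interesting to reach ratio $\frac13$ with leading term $O(kn)$, or deterministically in near-linear time.

\smallskip\noindent\textbf{Problem variants.}
The lower bound uses a general metric that is accessed through distance queries. It leaves open whether coordinates, for example in high-dimensional Euclidean space, allow a better ratio in subquadratic time.

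\end{document}
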